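# A Square-Root Law for Private Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Low-Rank Adaptation (LoRA), each of $N$ clients holds a $d\times k$ update of rank $r$, and the server needs their average. The small rank is hard to exploit under secure aggregation and client-level differential privacy. Summed factors do not multiply to the sum of the updates, and noise added to the two factors is multiplied as well. For general vectors, an unbiased estimate as accurate as the Gaussian mechanism is known to cost $\tilde\Theta(\min\{m^2,dk\})$ bits per client, where $m=N\epsilon$ and $\epsilon$ is the privacy parameter.

We determine this cost for rank-$r$ updates. For $d\ge k$ it is
$$\tilde\Theta\Big(\min\Big\{m^2,\ \ m\sqrt r+\frac{m^2r}{k},\ \ dk\Big\}\Big).$$
For wide layers and constant rank, this is the square root of the general cost. In our protocol each client sketches both factors along the rank dimension with a secret matrix. The sketch amplifies privacy and cancels in expectation when the summed factors are multiplied, so nobody has to undo it. The protocol uses one round, has negligible bias, and comes within a factor $1+\eta$ of the mean squared error of the uncompressed Gaussian mechanism. The lower bound holds even for interactive, non-private protocols. The law extends to any number of layers with a polylogarithmic loss in error.

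## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a large model by adding a product $BA$ of two thin matrices to each frozen weight matrix. It suits federated learning because the factors are cheap to train and send. Secure aggregation (Bonawitz et al., 2017) and differential privacy (DP) (Dwork et al., 2006) together protect clients from a curious server, but each conflicts with the factorization. (i) Secure aggregation reveals only sums, and $(\sum_cB_c)(\sum_cA_c)$ is not $\sum_cB_cA_c$. (ii) Perturbing both factors puts a product of two noise matrices into the model (Sun et al., 2024; Wen et al., 2025).

On the communication side, both problems can be avoided by treating $B_cA_c$ as a vector and sketching it linearly. Chen et al. (2022) showed that this attains the accuracy of a trusted curator with $\tilde O(N^2\epsilon^2)$ bits per client. They also showed that no unbiased scheme does better on general vectors. This route makes no use of the rank.

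On the privacy side, the Sketched Gaussian Mechanism on Matrix (SGMM) of Anonymous (n.d.), which is our starting point, releases $R\gamma+\xi$ for a matrix $\gamma$ and a Gaussian sketch $R$ with $b$ rows. Its authors show that noise variance of order $1/\sqrt b$ suffices, and they apply it to the long dimensions of the LoRA factors. Their analysis averages over $R$, whereas de-sketching multiplies by $R^\top$. The guarantee therefore does not pass by post-processing to the trained model, and it does not cover observers who hold $R$.

We move the secret sketch to the *rank* dimension. Client $c$ draws its own Gaussian $Q_c\in\mathbb R^{r\times b}$ and submits noisy copies of $B_cQ_c$ and $Q_c^\top A_c$. Since
$$\mathbb E\Big[\frac1b\Big(\sum_cB_cQ_c\Big)\Big(\sum_cQ_c^\top A_c\Big)\Big]=\sum_cB_cA_c,$$
the matrix $Q_c$ never leaves the device. For balanced factors, the amplification from hiding $Q_c$ offsets the multiplication of the noises, down to the leading constant. A *public* sketch of the long dimensions then shortens the factors without raising the rank.

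We prove that this combination is optimal in every parameter regime. For one layer with $d\ge k$ and $m=N\epsilon$, the bits per client are as follows, up to logarithmic factors.

| Range of $m$ | General vectors (Chen et al., 2022) | Rank $r$ (this paper) |
|---|---|---|
| $1\le m\le\sqrt r$ | $m^2$ | $m^2$ |
| $\sqrt r\le m\le k/\sqrt r$ | $m^2$ | $m\sqrt r$ |
| $k/\sqrt r\le m\le k\sqrt{d/r}$ | $\min\{m^2,dk\}$ | $m^2r/k$ |
| $m\ge k\sqrt{d/r}$ | $dk$ | $dk$ |

Section 2 introduces the mechanism and its guarantee. Section 3 builds the aggregation protocols, and Section 4 gives the lower bounds. Section 5 concludes. Related work is in Appendix A and the proofs are in Appendix B.

## 2 Privacy Guarantee of the Rank-Sketched Gaussian Mechanism (RSGM)

Fix $d\ge k\ge r\ge1$ and a number of layers $L$, and put $D=Ldk$. An *update* is a tuple $W=(W_1,\dots,W_L)$ of $d\times k$ matrices, each of rank at most $r$, with $\|W\|_F^2:=\sum_l\|W_l\|_F^2\le1$. Client $c\in[N]$ holds an update $W_c=(W_{c,l})_l$, and $\bar W=\frac1N\sum_cW_c$. Two inputs are *neighbors* if they differ in one client's update. We write $\mathsf D_\alpha$ for the Rényi divergence of order $\alpha$.

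**Definition 2.1 (Privacy).** Fix $\kappa\ge2$ and let $0<\epsilon\le1$. A mechanism is *$\epsilon$-private* if its output laws $P,P'$ on any two neighbors satisfy
$$\mathsf D_\alpha(P\|P')\le\alpha\epsilon^2/2\qquad\text{for all }1<\alpha\le\kappa/\epsilon .$$

This is truncated concentrated DP (Bun et al., 2018). If $\kappa\ge1+\sqrt{2\ln(1/\delta)}$, the conversion of Mironov (2017) gives $(\epsilon^2/2+\epsilon\sqrt{2\ln(1/\delta)},\delta)$-DP, just as it does without truncation.

**Definition 2.2 (Protocol).** A *protocol* uses public coins, independent of the inputs, and a finite abelian group $\mathbb G$. Each client computes an element of $\mathbb G$ from its update, the public coins and its own coins. The server sees only the public coins and the sum of these elements, and it outputs $\hat W$. Privacy is required of the server's entire view. The *cost* is $\log_2|\mathbb G|$. The *bias* and the *error* are the suprema over inputs of $\|\mathbb E\hat W-\bar W\|_F$ and $\mathbb E\|\hat W-\bar W\|_F^2$.

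The benchmark is a trusted curator who applies the Gaussian mechanism (GM) to $\bar W$. The sensitivity is $2/N$, so its error is
$$V_{\rm GM}=\frac{4D}{m^2},\qquad m=N\epsilon .$$

### 2.1 Sketching with Vectorization

The following result is the baseline. Our proofs do not use it.

**Theorem 2.1 (Chen et al., 2022).** For arbitrary inputs in the unit ball of $\mathbb R^D$, a private protocol attains error $O(V_{\rm GM})$ at cost $\tilde O(\min\{m^2,D\})$. Every unbiased protocol with this error has cost $\Omega(\min\{m^2,D\})$.

**Why linear de-sketching cannot exploit the rank.** Suppose that $\hat W$ has conditional mean $\mathcal P\bar W$, where $\mathcal P$ is a random linear map of rank at most $n$ that is independent of the inputs. Single-entry updates span the space, so unbiasedness forces $\mathbb E\mathcal P=I$. Then $\mathbb E\|\mathcal P\|_F^2\ge\mathbb E(\operatorname{tr}\mathcal P)^2/n\ge D^2/n$. Hence some single-entry update, held by all clients, incurs error at least $D/n-1$. Such schemes need $n=\Omega(\min\{m^2,D\})$ even when $r=1$.

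### 2.2 Sketching the Rank Dimension

Let $M$ have rank at most $r$ and compact singular value decomposition $U\Lambda U'^\top$. Its *balanced factors* are $B=U\Lambda^{1/2}$ and $A=\Lambda^{1/2}U'^\top$, padded with zeros to inner dimension $r$. We define the mechanism for a list of nearly square blocks.

**Definition 2.3 (RSGM).** Client $c$ holds blocks $M_{c,j}\in\mathbb R^{p_j\times s}$ of rank at most $r$, where $s\le p_j\le2s$. Let $B_{c,j},A_{c,j}$ be their balanced factors. For every $j$, RSGM releases
$$X_j=\sum_cB_{c,j}Q_{c,j}+\xi_j,\qquad Y_j=\sum_cQ_{c,j}^\top A_{c,j}+\xi_j' .$$
The entries of $Q_{c,j}\in\mathbb R^{r\times b}$ are $\mathcal N(0,1)$, those of $\xi_j$ and $\xi_j'$ are $\mathcal N(0,\sigma^2)$, and all are independent. The estimate of $\bar M_j=\frac1N\sum_cM_{c,j}$ is $\hat M_j=X_jY_j/(Nb)$.

**Theorem 2.2.** Assume $\sum_j\|M_{c,j}\|_F^2\le\tau^2$ for every client, and let $n=\sum_jp_js$. Choose
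$$\sigma^2=\frac{2\tau(\sqrt b+\kappa)}{\epsilon}.$$
Then RSGM is $\epsilon$-private, $\mathbb E\hat M=\bar M$, and
$$\sqrt{\mathbb E\|\hat M-\bar M\|_F^2}\ \le\ \frac{2\tau\sqrt n}{N\epsilon}\Big(1+\frac{\kappa}{\sqrt b}\Big)+\tau\sqrt{\frac{2r}{b}}. \tag{1}$$

**Remark 2.1.** The quantity $2\tau\sqrt n/(N\epsilon)$ is exactly the root mean squared error of GM on the dense blocks. The product $\xi_j\xi_j'/b$ has entrywise variance $\sigma^4/b$, and secrecy of the sketch permits $\sigma^2\approx2\tau\sqrt b/\epsilon$. Squaring the noise thus brings it to the level that GM needs anyway.

**Remark 2.2.** The width $b$ may be smaller than $r$. It need not grow with the rank of the aggregate, which can be as large as $Nr$.

The proof is in Appendix B.1. The release consists of $b$ independent centered Gaussian vectors, and each client adds a positive semidefinite matrix to their covariance. Balancing makes the Frobenius norm of that matrix twice the norm of the client's input. Two such matrices have nonnegative inner product, which gives the sharp constant.

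## 3 Application of RSGM in Federated LoRA

The aggregation target is the average of the products, as in FlexLoRA (Bai et al., 2024). An update may be a clipped adapter. It may also be the clipped difference of two adapters, with $r$ doubled. Local training is arbitrary. Define
$$\Phi(m)=\min\Big\{m^2,\ m\sqrt r+\frac{m^2r}k,\ D\Big\},\qquad \Psi(m)=\min\Big\{m^2,\ m\sqrt{rL}+\frac{m^2r}k,\ D\Big\}.$$
These are equal for $L=1$. They agree up to a constant factor whenever $L\le1+m^2r/k^2$.

### 3.1 Aggregation at the Accuracy of GM

A *scaled Haar matrix* of size $p\times d$ is $\sqrt{d/p}$ times a uniformly random matrix with $p$ orthonormal rows.

> **Algorithm 1: RSGM-LoRA aggregation**
>
> **Hyperparameters:** sketch sizes $s\le p$, width $b$, threshold $\tau$, noise level $\sigma$, mesh $\mu$, odd modulus $q$.
>
> **Public coins:** independent scaled Haar matrices $R_B\in\mathbb R^{p\times d}$ and $R_A\in\mathbb R^{s\times k}$.
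>
> **On client $c$:**
> 1. Set $M_{c,l}=R_BW_{c,l}R_A^\top$ for each layer. If $\|M_c\|_F>\tau$, replace $M_c$ by zero.
> 2. Cut each layer into blocks of between $s$ and $2s$ rows, using a fixed partition.
> 3. For each block, compute the balanced factors $B,A$, draw a secret $Q$, and form $BQ$ and $Q^\top A$.
> 4. Add $\mathcal N(0,\sigma^2/N)$ to each entry, divide by $\mu$, round to the nearest integer, and submit the result modulo $q$.
>
> **On the server:**
> 1. Lift the sum to integers in $(-q/2,q/2)$ and multiply by $\mu$.
> 2. Form the products $\hat M_j$ and reassemble them into layers $\hat M_l$.
> 3. Output $\hat W_l=R_B^\top\hat M_lR_A$.

**Theorem 3.1.** Let $\eta,\beta\in(0,1/2]$ and $\Gamma=ND\kappa/(\epsilon\eta\beta)$. There is an $\epsilon$-private protocol with bias at most $\beta$, error at most $(1+\eta)V_{\rm GM}$, and cost
$$O\big(\kappa^2\eta^{-4}\ln^2\Gamma\cdot(1+\Psi(m))\big).$$
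It is Algorithm 1 when the middle term of $\Psi$ is the smallest, and a vectorized sketch otherwise.

**Remark 3.1 (Origin of the square root).** Take $L=1$ and $p=s$. The public sketch adds error about $dk/s^2$, so $s\approx m$ is enough. Sending the sketched matrix densely then takes $m^2$ numbers, while RSGM takes $2sb$. The last term of (1) requires $s\sqrt b\gtrsim m\sqrt r$. It is therefore cheapest to keep $b$ constant and let $s\approx m\sqrt r$. Once $s$ reaches $k$, the width $b$ must grow instead, which produces the term $m^2r/k$.

**Remark 3.2 (Repeated rounds).** Run the protocol for $T$ adaptive rounds with fresh coins. Suppose $\kappa\ge1+\sqrt{2\ln(1/\delta)/T}$. By Rényi composition, the server's whole view is $(T\epsilon^2/2+\epsilon\sqrt{2T\ln(1/\delta)},\delta)$-DP. This view includes $R_A$ and $R_B$, so the guarantee covers the de-sketched model. The server can also broadcast the sum itself, which makes the downlink as short as the uplink.

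**Remark 3.3 (Convergence).** Suppose that the average loss $\mathcal L$ is $\lambda$-smooth, the client gradients are updates, and the initial optimality gap is $\Delta$. Take steps $\Theta_{t+1}=\Theta_t-h\hat W_t$ with $h\le1/(2\lambda)$, using a protocol with error $V$. By smoothness, the expected change of $\mathcal L$ in one step is at most $-h\|\nabla\mathcal L\|_F^2+h\beta+\lambda h^2(\|\nabla\mathcal L\|_F^2+V)$. Summing gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\Theta_t)\|_F^2\le\frac{2\Delta}{hT}+2\lambda hV+2\beta .$$
With $V=(1+\eta)V_{\rm GM}$, this is the usual bound for uncompressed private gradient descent, up to $\eta$ and $\beta$.

### 3.2 Many Layers

The factor $\sqrt L$ in $\Psi$ can be removed at a polylogarithmic price in error. Each client sorts its layers into levels by norm. It reports a layer of small norm only if that layer belongs to a public random sample.

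**Theorem 3.2.** Let $\beta\in(0,1/2]$ and $\Gamma=2ND\kappa/(\epsilon\beta)$. There is an $\epsilon$-private protocol with bias at most $\beta$, error $O(\ln^2(2L))\,V_{\rm GM}$, and cost $O\big(\kappa^2\ln^4\Gamma\cdot(1+\Phi(m))\big)$.

In the square-root regime, a whole network therefore costs about as much as one layer.

## 4 Optimality

The first lower bound allows any number of rounds of secure aggregation, with free broadcasts in between. The cost is then the worst-case total of $\log_2|\mathbb G|$ over the rounds.

**Theorem 4.1.** There is an absolute constant $c_0>0$ such that the following holds for every real $m\in(0,N]$. Any protocol, private or not, with bias at most $1/(4\sqrt k)$ and error at most $D/m^2$ has cost at least $c_0(1+\Phi(m))$.

The second lower bound shows that GM is the right benchmark.

**Theorem 4.2.** Every $\epsilon$-private estimator with bias $\beta\le1/N$, even one run by a trusted curator, has error at least $(1-N\beta)^2\rho(\epsilon)V_{\rm GM}$. Here $\rho$ depends only on $\epsilon$, satisfies $\rho\ge1/7$, and tends to $1$ as $\epsilon\to0$.

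For $a\ge1$ we have $\Phi(m/\sqrt a)\ge\Phi(m)/a$. Theorems 3.1, 3.2 and 4.1 therefore combine into our main result.

**Corollary 4.3 (Square-root law).** Fix $\eta\in(0,1/2]$, and consider $\epsilon$-private protocols with bias at most $1/(4ND)$. For $L=1$, the least cost of error $(1+\eta)V_{\rm GM}$ is
$$\tilde\Theta\big(1+\Phi(N\epsilon)\big),$$
where $\tilde\Theta$ hides powers of $\kappa$ and $\ln(2ND/\epsilon)$. For every $L$, the same expression is the least cost of error $c_1\ln^2(2L)\,V_{\rm GM}$, where $c_1$ is a sufficiently large absolute constant.

## 5 Conclusion

A secret sketch on the rank dimension removes both the aggregation bias and the noise amplification of federated LoRA. Combined with a public sketch of the long dimensions, it attains the optimal communication up to logarithmic factors. For wide layers that cost is $N\epsilon\sqrt r$ in place of $N^2\epsilon^2$.

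The results concern nearly unbiased estimation in Frobenius norm. The error of RSGM is not Gaussian, and we do not claim that it matches GM in spectral norm. As in Chen et al. (2022), the cost counts the aggregated payload and not the cryptographic setup. The constants are not optimized, and we report no experiments. It remains open whether Theorem 3.2 holds with a constant factor in the error, and whether the law survives when privacy is required at all Rényi orders.

## References

Anonymous. Sketched Gaussian mechanism on matrix for private federated LoRA. Manuscript under review, n.d.

J. Bai, D. Chen, B. Qian, L. Yao, Y. Li. Federated fine-tuning of large language models under heterogeneous tasks and client resources. *NeurIPS*, 2024.

J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

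M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. *STOC*, 2018.

W.-N. Chen, C. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. *ICML*, 2022.

W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression. arXiv:2304.01541, 2023.

S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Y. Hu, J. Düngler, B. Schölkopf, A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

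P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

P. Kairouz, Z. Liu, T. Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. *ICML*, 2021.

A. Koskela, T. Kulkarni, E. Raninen. Federated differentially private optimization via low-rank preconditioning. arXiv:2610.31069, 2026.

O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, A. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.

Q. Li, Z. Chen, A. Banerjee. Sketched Gaussian mechanism for private federated learning. arXiv:2509.08195, 2025.

J. Liu, Y. Miao, N. Xi, J. Liu. Rethinking LoRA for privacy-preserving federated learning in large models. arXiv:2602.19926, 2026.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

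S. Prakash et al. Coded computing for low-latency federated learning over wireless edge networks. *IEEE JSAC*, 2021.

T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

O. Sheffet. Old techniques in differentially private linear regression. *ALT*, 2019.

Y. Sun, Z. Li, Y. Li, B. Ding. Improving LoRA in privacy-preserving federated learning. arXiv:2403.12313, 2024.

L. Tran, A. Milanova, S. Patterson. Improving parameter-efficient federated learning with differentially private refactorization. arXiv:2605.08443, 2026.

S. Wang, Z. Ying, et al. On the observability of heterogeneous federated LoRA under secure aggregation via tangent-space error feedback. arXiv:2612.17976, 2026.

S. Wang, X. Zhang. PRISM: Gauge-invariant tangent-space differentially private LoRA. arXiv:2606.00944, 2026.

M. Wen, J. Zhu, Y. Xu, Y. Zhou, D. Han. Differentially private federated low rank adaptation beyond fixed-matrix. arXiv:2507.09990, 2025.

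Y. Xia, T. Jahani-Nezhad, M. Bakshi, R. Bitar. SeFoRA: Sketch-aggregated federated low-rank adaptation with heterogeneous client ranks. arXiv:2608.10144, 2026.

## A Related Work

**Hidden Gaussian sketches.** Blocki et al. (2012) showed that a hidden Gaussian sketch gives DP. Sheffet (2019) and Lev et al. (2025) refined the analysis, and Li et al. (2025) and Anonymous (n.d.) applied the effect to federated updates. Estimating a product by sketching its inner dimension goes back to Sarlós (2006), and Lev et al. also multiply two halves of a noisy sketch. Sums of locally mixed datasets appear in coded federated learning (Prakash et al., 2021). RSGM is a mechanism of this family, applied to stacked balanced factors. Our contributions are its calibration to GM on the products, the protocols built on it, and the matching lower bound.

**Private LoRA.** Existing remedies for noise amplification freeze a factor (Sun et al., 2024), alternate between factors (Liu et al., 2026), refactorize privately (Tran et al., 2026), or perturb in a tangent space (Wang & Zhang, 2026). FedASK (Wen et al., 2025) uses two rounds of sketching, and is exact when the sketch is wider than the clients' joint column space. Hu et al. (2026) study the privacy provided by LoRA's own random projection.

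**Communication under secure aggregation.** We follow the model of Chen et al. (2022), and our vectorized case is their scheme with a Haar sketch. The observation that the group size limits the server's information is also theirs. Chen et al. (2023) treat trusted servers and shufflers. Xia et al. (2026) and Wang et al. (2026) aggregate linear measurements of LoRA products, and Koskela et al. (2026) estimate a low-rank covariance from private sums. To our knowledge, no earlier work gives the optimal cost of private aggregation as a function of the rank.

**Proof techniques.** The Poisson summation in Lemma B.2 follows Kairouz et al. (2021). Sampling by levels is an idea of Indyk & Woodruff (2005). Theorem 4.2 is a Hammersley–Chapman–Robbins argument, as used for private unbiased estimation by Nikolov & Tang (2024).

## B Privacy, Accuracy and Communication Analysis

For a random array $Z$, write $\|Z\|_{L^2}=(\mathbb E\|Z\|_F^2)^{1/2}$. All implied constants are absolute.

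### B.1 Proof of Theorem 2.2

Let $Z_{c,j}$ be $B_{c,j}$ stacked on top of $A_{c,j}^\top$. Balancing gives $Z_{c,j}^\top Z_{c,j}=2\Lambda_{c,j}$, padded with zeros. Hence $\|Z_{c,j}Z_{c,j}^\top\|_F=2\|M_{c,j}\|_F$. Let $H_c$ be the block-diagonal matrix with blocks $Z_{c,j}Z_{c,j}^\top$. Then $H_c\succeq0$ and $\|H_c\|_F\le2\tau$.

For each $i\le b$, stack the $i$-th columns of all the $X_j$ and $Y_j^\top$. This gives $b$ independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=\sigma^2I+\sum_cH_c$.

*Privacy.* A neighboring input replaces one summand $H$ by $H'$, giving covariance $\Sigma'$. Both summands are positive semidefinite, so
$$\|H-H'\|_{\rm op}\le2\tau,\qquad\|H-H'\|_F^2\le\|H\|_F^2+\|H'\|_F^2\le8\tau^2 .$$
Put $t=2\tau/\sigma^2=\epsilon/(\sqrt b+\kappa)$. Since $\Sigma\succeq\sigma^2I$, the eigenvalues $x_i$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ satisfy $|x_i|\le t$ and $\sum_ix_i^2\le2t^2$. For $\alpha\le\kappa/\epsilon$ we have $1-\alpha t\ge\sqrt b/(\sqrt b+\kappa)>0$.

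Diagonalizing and integrating the Gaussian densities gives
$$\mathsf D_\alpha=\frac{b}{2(\alpha-1)}\sum_if(x_i),\qquad f(x)=\alpha\ln(1+x)-\ln(1+\alpha x).$$
Here $f(0)=0$ and $f'(x)=\frac{\alpha(\alpha-1)x}{(1+x)(1+\alpha x)}$. Thus $f(x)\le\frac{\alpha(\alpha-1)x^2}{2(1-\alpha t)^2}$ for $|x|\le t$, and
$$\mathsf D_\alpha\le\frac{\alpha b}{2}\Big(\frac{t}{1-\alpha t}\Big)^2\le\frac{\alpha\epsilon^2}2 .$$

*Accuracy.* Let $x$ and $y$ be corresponding columns of $X_j$ and $Y_j^\top$. Put $\nu_j=\sum_c\|M_{c,j}\|_*$, a sum of nuclear norms. Then
$$\mathbb E\,xy^\top=N\bar M_j,\qquad\mathbb E\|x\|^2=p_j\sigma^2+\nu_j,\qquad\mathbb E\|y\|^2=s\sigma^2+\nu_j .$$
The first identity proves unbiasedness. The Gaussian fourth-moment formula states that $\mathbb E\|x\|^2\|y\|^2=\mathbb E\|x\|^2\,\mathbb E\|y\|^2+2\|\mathbb E\,xy^\top\|_F^2$. Since $\|N\bar M_j\|_F\le\nu_j$ and $p_j+s\le2\sqrt{2p_js}$, it yields
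$$\mathbb E\|xy^\top-N\bar M_j\|_F^2\le(p_j\sigma^2+\nu_j)(s\sigma^2+\nu_j)+\nu_j^2\le\big(\sqrt{p_js}\,\sigma^2+\sqrt2\,\nu_j\big)^2 .$$
The bound $\|M\|_*\le\sqrt r\|M\|_F$ and the triangle inequality give $(\sum_j\nu_j^2)^{1/2}\le N\tau\sqrt r$. Averaging the $b$ columns and applying Minkowski's inequality over $j$, we obtain
$$\|\hat M-\bar M\|_{L^2}\le\frac{\sqrt n\,\sigma^2+N\tau\sqrt{2r}}{N\sqrt b},$$
which is (1). ∎

### B.2 Proof of Theorem 3.1

Write $\mathcal SW=(R_BW_lR_A^\top)_l$, let $\mathcal S^*$ be the adjoint of $\mathcal S$, and put $\theta=dk/(ps)$.

**Lemma B.1 (Public sketch).** We have $\mathcal S\mathcal S^*=\theta I$, $\mathbb E\,\mathcal S^*\mathcal S=I$ and $\mathbb E\|\mathcal S^*\mathcal SW-W\|_F^2=(\theta-1)\|W\|_F^2$. If $p\ge\min\{d,s_0\}$ and $s\ge\min\{k,s_0\}$, then
$$\mathbb P\big(\|\mathcal SW\|_F>(1+\eta)\|W\|_F\big)\le(d+k)e^{-s_0\eta^2/12}.$$

*Proof.* The first two identities follow from orthonormality and rotation invariance, and they imply the third.

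For a unit vector $u$ and $p<d$, Lemma 2.2 of Dasgupta & Gupta (2003) gives
$$\mathbb P(\|R_Bu\|^2>1+\eta)\le e^{-p(\eta-\ln(1+\eta))/2}\le e^{-p\eta^2/12}.$$
For $p=d$ the probability is zero. Apply this to the $d$ eigenvectors of $\sum_lW_lW_l^\top$. Except with probability $de^{-s_0\eta^2/12}$, multiplication by $R_B$ increases the squared norm by a factor of at most $1+\eta$. Now condition on $R_B$ and argue in the same way for $R_A$. ∎

**Lemma B.2 (Rounding).** Let $a_1,\dots,a_N\in\mathbb R^{n_0}$ be random vectors. Independently, let $\xi_c\sim\mathcal N(0,\sigma^2I/N)$, and let $u_c$ be uniform on $[-\frac12,\frac12]^{n_0}$. Put $y=\sum_c(a_c+\xi_c)$ and
$$z=\sum_c\operatorname{round}\Big(\frac{a_c+\xi_c}\mu\Big),\qquad z^\circ=\operatorname{round}\Big(\frac y\mu+\sum_{c<N}u_c\Big).$$
If $v=\sigma^2/(N\mu^2)\ge1$, then the probability mass functions of $z$ and $z^\circ$ agree pointwise within a factor $e^{\pm\zeta}$, where $\zeta=6Nn_0e^{-\pi^2v}$.

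*Proof.* Multiplicative bounds survive mixing, so we may condition on the $a_c$. The coordinates are then independent. Consider one of them and rescale so that $\mu=1$.

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. The $c$-th rounded value equals $i$ with probability $\mathbb E\,\varphi_v(i-a_c-u_c)$. For $v_1,v_2\ge v$ and $\bar v=v_1v_2/(v_1+v_2)\ge v/2$, completing the square gives
$$\sum_{i\in\mathbb Z}\varphi_{v_1}(i-a)\,\varphi_{v_2}(w-i-a')=\varphi_{v_1+v_2}(w-a-a')\sum_{i\in\mathbb Z}\varphi_{\bar v}(i-a'')$$
for some real $a''$. By Poisson summation, the last sum differs from $1$ by at most $2\sum_{h\ge1}e^{-2\pi^2\bar vh^2}\le3e^{-\pi^2v}$. Its logarithm is therefore at most $6e^{-\pi^2v}$ in absolute value.

Apply this $N-1$ times. It shows that, for this coordinate, $\mathbb P(z=w)$ is within a factor $e^{\pm\zeta/n_0}$ of
$$\mathbb E\,\varphi_{Nv}\Big(w-\sum_ca_c-\sum_cu_c\Big)=\mathbb P(z^\circ=w).$$
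Multiplying over the coordinates finishes the proof. ∎

We now prove the theorem. It suffices to obtain error $(1+O(\eta))V_{\rm GM}$ and then rescale $\eta$. Set
$$\tau=1+\eta,\qquad\epsilon'=\frac\epsilon{1+\eta},\qquad\beta_0=\tfrac12\min\{\beta,\eta/N\},\qquad s_0=\big\lceil12\eta^{-2}\ln(2D^3/\beta_0^2)\big\rceil .$$
Note that $\beta_0\le\eta\sqrt{V_{\rm GM}}$ and $s_0=O(\eta^{-2}\ln\Gamma)$. We first analyze the *ideal* protocol, which omits rounding and modular reduction. Let $\hat W^\circ$ be its output and $n_0$ the length of its messages.

**Case 1: $\Psi=m\sqrt{rL}+m^2r/k$.** Here $m\sqrt{rL}\le m^2$, so $L\le m\sqrt{rL}\le\Psi$. Use Algorithm 1 with
$$s=\min\Big\{k,\max\Big\{s_0,\Big\lceil\frac{m\sqrt{r/L}}{\eta}\Big\rceil\Big\}\Big\},\qquad p=\min\Big\{d,\max\Big\{s_0,s,\Big\lceil\frac{m^2}{\eta^2Ls}\Big\rceil\Big\}\Big\},$$
$$b=\Big\lceil\eta^{-2}\max\Big\{\kappa^2,\frac{m^2r}{Lps}\Big\}\Big\rceil,\qquad\sigma^2=\frac{2\tau(\sqrt b+\kappa)}{\epsilon'} .$$
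Since $p\ge s$, the required partition of the rows exists. Every block has rank at most $r$. By Theorem 2.2, the ideal sum is $\epsilon'$-private for every value of the public coins.

Decompose
$$\hat W^\circ-\bar W=\mathcal S^*(\hat M-\bar M)+\mathcal S^*(\bar M-\mathcal S\bar W)+(\mathcal S^*\mathcal S\bar W-\bar W). \tag{2}$$

- The first term has mean zero. By (1) and $\theta Lps=D$, its $L^2$ norm is at most $(1+\eta)^3\sqrt{V_{\rm GM}}+\sqrt2\,\tau\eta\sqrt D/m$.
- The second term comes from updates replaced by zero. By Lemma B.1, each replacement has probability at most $\beta_0^2/D^2$. Since $\|\mathcal S^*\mathcal S\|_{\rm op}=\theta\le D$, this term has $L^2$ norm at most $\beta_0$.
- The third term has mean zero, and it vanishes if $(p,s)=(d,k)$. If $s<k$ or $p<d$, our choices give $Lps\ge m^2/\eta^2$. Its $L^2$ norm is then at most $\sqrt\theta\le\eta\sqrt D/m$.

The ideal protocol thus has bias at most $\beta_0$ and error $(1+O(\eta))V_{\rm GM}$.

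The choice of $s$ gives $m^2r/s\le\Psi$. Consequently
$$Lp\le Ls_0+\frac{m\sqrt{rL}}\eta+\frac{m^2}{\eta^2s}=O(\eta^{-2}\Psi\ln\Gamma),$$
and
$$n_0\le2bLp\le4\eta^{-2}\kappa^2Lp+2\eta^{-2}m^2r/s=O(\kappa^2\eta^{-4}\Psi\ln\Gamma).$$

**Case 2: $\Psi=\min\{m^2,D\}$.** Regard each update as a single $D\times1$ matrix. Apply the first client step with $s=1$ and $p=\min\{D,\max\{s_0,\lceil m^2/\eta^2\rceil\}\}$. Each client submits $M_c$ itself plus its noise share, with $\sigma=2\tau/\epsilon'$. Let $\hat M$ be the sum divided by $N$.

The ideal sum is an $\epsilon'$-private Gaussian mechanism. The first term of (2) has mean zero and $L^2$ norm $(1+\eta)^2\sqrt{V_{\rm GM}}$. The other two terms are bounded as before. The length is $n_0=p=O(\eta^{-2}(1+\Psi)\ln\Gamma)$.

**Finite precision: accuracy.** Take $\mu=\Gamma^{-a}$ for a large absolute constant $a$, and let $q$ be the least odd integer above $N+\Gamma^{2a}$. The cost $n_0\log_2q$ is then as claimed.

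Let $y$ be the ideal sum, $z$ the sum of the rounded integer vectors, and $\tilde y$ the vector recovered by the server. We have $|\mu z_i-y_i|\le N\mu/2$. Reducing and lifting never increases $|z_i|$, and it changes $z_i$ only if $|y_i|>\mu(q-N)/2$. Hence
$$|\tilde y_i-y_i|\le\frac{N\mu}2+\frac{4y_i^2}{\mu(q-N)} .$$
Given the public coins, $y_i$ is Gaussian with mean and variance bounded by $\Gamma^{O(1)}$. So $\tilde y_i-y_i$ has $L^4$ norm at most $\Gamma^{O(1)-a}$.

Each entry of $N\hat M$ is either a coordinate or an average of products of two coordinates. Also $\|\mathcal S^*\|_{\rm op}\le\sqrt D$. Hölder's inequality therefore gives $\|\hat W-\hat W^\circ\|_{L^2}\le\Gamma^{O(1)-a}\le\beta_0$ for large $a$. This proves the bounds on bias and error.

**Finite precision: privacy.** Fix the public coins. The vector $z^\circ$ of Lemma B.2 is a post-processing of $y$, so it is $\epsilon'$-private. Since $\sigma\ge1$, a large $a$ ensures $\zeta\le\eta^2\epsilon^2/12$. For $1+\eta\le\alpha\le\kappa/\epsilon$, replacing $z^\circ$ by $z$ increases $\mathsf D_\alpha$ by at most
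$$\frac{2\alpha-1}{\alpha-1}\,\zeta\le\frac{3\zeta}\eta\le\frac{\eta\epsilon^2}4 .$$
For $\alpha<1+\eta$, use $\mathsf D_\alpha\le\mathsf D_{1+\eta}$. In both ranges, the laws of $z$ on neighbors satisfy
$$\mathsf D_\alpha\le\frac{\alpha\epsilon^2}{2(1+\eta)}+\frac{\eta\epsilon^2}4\le\frac{\alpha\epsilon^2}2 .$$
The server sees $z\bmod q$, which is a post-processing of $z$. The bound holds for every value of the public coins, so it holds for the joint view. ∎

### B.3 Proof of Theorem 3.2

Put $L_*=\max\{1,m^2/(dk)\}$. Let $J\ge0$ be the largest integer with $2^{-J}L\ge L_*$, or $J=0$ if there is none. For $0\le j\le J$, put $L_j=\lceil2^{-j}L\rceil$ and $\pi_j=L_j/L$. Then $\pi_0=1$, $\pi_j\le2\pi_{j+1}$ for $j<J$, and $L_J\le3L_*$. The public coins include independent uniform subsets $I_j\subseteq[L]$ of size $L_j$. Let $K=\lceil a\ln\Gamma\rceil$ for a large absolute constant $a$.

**Levels.** Client $c$ assigns layer $l$ to the largest level $j\le J$ with $\|W_{c,l}\|_F^2\le\pi_j/K$, or to level $0$ if there is none. Let $W_c^{(j)}$ be its update with the layers of all other levels set to zero, and put
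$$U_c^{(j)}=\frac1{2\sqrt{\pi_j}}\big(W^{(j)}_{c,l}\big)_{l\in I_j}.$$
Call $U_c^{(j)}$ *admissible* if its norm is at most $1$ and, when $j<J$, it has at most $8K$ nonzero layers.

We use the Chernoff bound, which also holds for sampling without replacement (Hoeffding, 1963). A sum of sampled terms in $[0,1]$ with mean at most $K'$ exceeds $4K'$ with probability at most $e^{-2K'}$.

For $j\ge1$, the quantity $4K\|U_c^{(j)}\|_F^2$ is such a sum with mean at most $K$. For $j=0$ the norm condition always holds. For $j<J$, every layer of level $j$ has squared norm above $\pi_{j+1}/K$. There are at most $2K/\pi_j$ such layers, so the expected number of them in $I_j$ is at most $2K$. Thus $U_c^{(j)}$ is admissible except with probability $2e^{-2K}$. The client replaces it by zero otherwise.

**Protocol.** For each level, run the protocol of Theorem 3.1 on the $U_c^{(j)}$ with independent coins. Use privacy parameter $\epsilon/\sqrt{J+1}$, slack $\eta=1/2$ and bias $e^{-K}$.

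- For $j<J$, stack the layers into a *single* $L_jd\times k$ matrix of rank at most $\min\{k,8Kr\}$.
- For $j=J$, keep $L_J$ separate layers of rank at most $r$.

All levels run in one round over the product group. The server multiplies the $j$-th estimate by $2/\sqrt{\pi_j}$, places it on the layers in $I_j$, and sums over $j$. Composition gives $\epsilon$-privacy.

**Cost.** For $j<J$, the relevant value of $\Psi$ is at most $8K\Phi(m)$. For $j=J$ it is $O(\Phi(m))$, because
$$m\sqrt{rL_J}\le\sqrt3\,\big(m\sqrt r+m^2r/k\big).$$
There are $O(\ln\Gamma)$ levels, each costing $O(\kappa^2\ln^3\Gamma\cdot(1+\Phi(m)))$.

**Accuracy.** Given the sets $I_j$, the runs are independent. After rescaling, each has variance at most $6(J+1)V_{\rm GM}$. Together they contribute at most $6(J+1)^2V_{\rm GM}$.

The errors from sampling layers have mean zero and are independent across levels. The sampling error of level $j$ has variance $(1/\pi_j-1)\|\bar W^{(j)}\|_F^2$. This is zero for $j=0$ and at most $L/L_*\le D/m^2$ for $j\ge1$.

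The replacements by zero and the conditional biases of the runs have total $L^2$ norm $O((J+1)Le^{-K})$. For large $a$ this is at most $\min\{\beta,1/N\}$. Since $J+1=O(\ln(2L))$, the theorem follows. ∎

### B.4 Proof of Theorem 4.1

Let $C$ be the cost and put $V=D/m^2$. We have $C\ge1$. Otherwise the output would not depend on the input, and the bias would be at least $1$.

Include the server's coins among the public coins. For each value of these coins, the sequence of sums takes at most $2^C$ values, and so does $\hat W$.

**Lemma B.3.** Let the inputs be functions of a random array $X$ that is independent of the public coins. Suppose that $\mathbb Ee^{\lambda\langle Z,X\rangle}\le e^{v\lambda^2}$ whenever $\|Z\|_F=1$ and $|\lambda|\le\lambda_0$, where $\lambda_0=\infty$ is allowed. Then
$$\big(\mathbb E\langle\hat W,X\rangle\big)^2\le O\big(vC+C^2/\lambda_0^2\big)\cdot\mathbb E\|\hat W\|_F^2 .$$

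*Proof.* The Chernoff bound with $\lambda=\min\{\sqrt{u/v},\lambda_0\}$ gives
$$\mathbb P\big(|\langle Z,X\rangle|>2\sqrt{vu}+2u/\lambda_0\big)\le2e^{-u}.$$
Fix the public coins, and let $Z_i$ be the nonzero possible outputs, normalized to unit length. A union bound and integration of the tail give $\mathbb E\max_i\langle Z_i,X\rangle^2=O(vC+C^2/\lambda_0^2)$. Finally, $\langle\hat W,X\rangle\le\|\hat W\|_F\max_i|\langle Z_i,X\rangle|$, and Cauchy–Schwarz finishes the proof. ∎

**First input distribution: a common low-rank update.** Let $X_l=G_lH_l^\top$, where $G_l\in\mathbb R^{d\times r}$ and $H_l\in\mathbb R^{k\times r}$ are independent standard Gaussian matrices. Every client holds $X/\|X\|_F$.

Each entry of $X$ has second moment $r$ and fourth moment $3r(r+2)\le9r^2$. So $\mathbb E\|X\|_F^2=rD$ and $\mathbb E\|X\|_F^4\le9r^2D^2$. Hölder's inequality gives $\mathbb E\|X\|_F\ge\sqrt{rD}/3$. Since the bias is at most $1/4$,
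$$\mathbb E\langle\hat W,X\rangle\ge\sqrt{rD}/4,\qquad\mathbb E\|\hat W\|_F^2\le2(V+1).$$

Let $\|Z\|_F=1$, and let $z_i$ be the singular values of all the layers of $Z$. By rotation invariance, $\langle Z,X\rangle$ has the law of $\sum_i\sum_{j\le r}z_ig_{ij}g'_{ij}$ for independent standard Gaussians $g_{ij},g'_{ij}$. For $|\lambda|\le1/2$, therefore,
$$\mathbb Ee^{\lambda\langle Z,X\rangle}=\prod_i(1-\lambda^2z_i^2)^{-r/2}\le e^{r\lambda^2}.$$
Lemma B.3 yields $rD=O((V+1)(rC+C^2))$. When $m^2\le D$ we have $V\ge1$, and this becomes $rm^2=O(rC+C^2)$. Hence
$$C=\Omega\big(\min\{m^2,m\sqrt r\}\big)\qquad\text{if }m^2\le D. \tag{3}$$

**Second input distribution: groups with disjoint columns.** Put $g=\min\{N,\lfloor k/r\rfloor\}$. Let $X$ have independent uniform signs in the first $gr$ columns of every layer, and zeros elsewhere. Form $g$ groups of $\lfloor N/g\rfloor$ clients. Members of group $i$ hold the $i$-th batch of $r$ columns of every layer, divided by $\sqrt{Ldr}$, with zeros elsewhere. The remaining clients hold zero.

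Then $\bar W$ is a positive multiple of $X$, and $\frac1{2\sqrt g}\le\|\bar W\|_F\le\frac1{\sqrt g}$. The bias is at most $\frac1{4\sqrt g}$ and $\|X\|_F=\sqrt{Ldgr}$. It follows that
$$\mathbb E\langle\hat W,X\rangle\ge\sqrt{Ldr}/4,\qquad\mathbb E\|\hat W\|_F^2\le2(V+1/g).$$
Lemma B.3 with $v=1/2$ and $\lambda_0=\infty$ gives $C=\Omega(\min\{m^2r/k,\ Ldrg\})$.

If $g=\lfloor k/r\rfloor$, then $Ldrg\ge D/2$. Otherwise $g=N\le k$, and $Ldrg\ge Nr\ge m^2r/k$. In both cases,
$$C=\Omega\big(\min\{m^2r/k,\ D\}\big). \tag{4}$$

**Combining the bounds.** If $m^2\le D$, then (3) and (4) together give $C=\Omega(\Phi(m))$. If $m^2>D$, then $m>k$, so $m\sqrt r\le m^2r/k$ and (4) alone suffices. ∎

### B.5 Proof of Theorem 4.2

Fix one of the $D$ positions, $e$. Let all clients except the first hold zero. Let $P_+,P_-,P_0$ be the laws of $\hat W$ when the first client holds $+1$, $-1$ or $0$ in position $e$, and zeros elsewhere. Privacy makes these laws mutually absolutely continuous. Write $p_+,p_-,p_0$ for their densities, and put $S=\int(p_+-p_-)^2/p_0$.

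By Cauchy–Schwarz,
$$2(1/N-\beta)\le\mathbb E_+\hat W_e-\mathbb E_-\hat W_e\le\sqrt{S\cdot\mathbb E_0\hat W_e^2}.$$
The law $P_0$ does not depend on $e$. Summing over $e$ therefore proves the theorem once we show that $S\le\epsilon^2/\rho(\epsilon)$.

Privacy at order $2$ and the triangle inequality in $L^2(P_0)$ give $S\le4(e^{\epsilon^2}-1)\le7\epsilon^2$.

For the limit, let $\epsilon<1/2$, and put $F=p_+/p_--1$ and $F'=p_-/p_0$. Then $S=\mathbb E_-[F^2F']$. Apply Hölder's inequality with weights $1-2\epsilon,\epsilon,\epsilon$. Then use privacy at the orders $2$, $4$ and $1+1/\epsilon$, all of which are at most $\kappa/\epsilon$:
$$S\le(\mathbb E_-F^2)^{1-2\epsilon}(\mathbb E_-F^4)^\epsilon(\mathbb E_-F'^{\,1/\epsilon})^\epsilon\le(e^{\epsilon^2}-1)^{1-2\epsilon}\,(1+e^{6\epsilon^2})^\epsilon\,e^{(\epsilon+\epsilon^2)/2}.$$
The right-hand side is $(1+o(1))\epsilon^2$ as $\epsilon\to0$. ∎
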